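# A Square-Root Law, up to a Logarithm, for Emulating a Selective Gate with One Fixed-Transition Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space models can be separated from fixed-transition models when both have a readout that is linear in the state. A nonlinear readout removes this separation, provided the fixed-transition state is large enough to store the input. We determine, up to a logarithmic factor, how large it must be. The target is a scalar selective recurrence that averages its state with a bounded value, and its memory length $L$ is the smaller of the horizon and the reciprocal of its least update rate. One real diagonal time-invariant layer with $n$ states, continuous tokenwise writes and a continuous readout approximates every such target with uniform error $O(L/n^2)$. Conversely, suppose the token set is path-connected, the target's coefficients satisfy a quantitative non-collinearity condition, and $n\le L/24$. Then every single layer with input-independent transitions and continuous writes has error $\Omega(\min\{1,L/(n^2\log L)\})$, even with a clock, exact real arithmetic and an arbitrary readout. The same lower bound holds for one softmax attention layer. Its proof rests on a pigeonhole principle for sums of arbitrary continuous curves.

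## 1 Introduction

A recurrent sequence model can create interactions between tokens in two places. It can form them in the state, by letting each token control the transition, as Mamba does (Gu and Dao, 2024). Alternatively, it can accumulate tokenwise features under a fixed transition and leave all interactions to a nonlinear readout.

Both designs are universal on a finite horizon. Maruyama (2026) proves this for clocked diagonal selective state-space models (SSMs) with a linear readout. Orvieto et al. (2024) prove it for fixed-transition recurrences followed by a multilayer perceptron, using a state whose dimension grows linearly with the horizon. To distinguish selective from fixed transitions, Maruyama (2026, Proposition 4.2) shows that no fixed-transition additive SSM approximates $x_1x_2$ at time three with error below one, which is the error of the zero predictor. That argument requires a linear-in-state readout. A three-dimensional shift register followed by one multiplication computes the target exactly.

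This paper asks how far the separation can be strengthened once the readout is unrestricted. The question becomes quantitative: how many fixed-transition states replace one selective state? Counting bits does not answer it, because one real coordinate can store arbitrarily many. The dimension of the target is no obstruction either, because the target is a continuous scalar summary of the history.

We show that, for a nondegenerate normalized target with memory length $L$ on a path-connected token set, the answer at accuracy $\varepsilon$ is $\sqrt{L/\varepsilon}$ up to a factor of order $\sqrt{\log L}$. This holds for $\varepsilon$ between $1/L$ and a small constant.

The construction explains the exponent. Split every update at a threshold $\tau$. Updates above the threshold erase the past quickly, so only about $1/\tau$ recent ones matter. Updates below it change the state slowly, so about $L\tau/\varepsilon$ temporal averages describe them. The two costs balance at $\sqrt{L/\varepsilon}$. The harder task is to show that no other continuous features, however irregular, do substantially better.

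Our contributions are the following.

- For every normalized selective coordinate, we construct a clock-free, real diagonal, strictly contractive fixed-transition layer with error $O(L/n^2)$.
- For path-connected tokens and non-collinear coefficients, we prove a matching lower bound, up to a factor $\log L$, for $n\le L/24$. It covers all continuous writes and all readouts.
- For an explicit strictly contractive scalar scan on horizon $T$, we show that the error stays within $\delta$ of the trivial value one until $n$ has order $\sqrt{T/\log T}$. With affine writes it stays there until $n$ has order $T/\log T$.

Section 2 defines the models. Section 3 proves the square-root law, and Section 4 proves the strong separation. Section 5 treats attention and the scope of the results, and Section 6 discusses earlier work. Appendix A proves two moment estimates.

## 2 Selective coordinates and fixed-transition layers

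### 2.1 Normalized selective coordinates

Fix a nonempty compact token set $X\subset\mathbb R^d$ and a horizon $T\in\mathbb N\cup\{\infty\}$.

**Definition 2.1 (Normalized selective coordinate).** A normalized selective coordinate is given by continuous functions $g,b:X\to\mathbb R$ with $|b|\le g\le1$. It computes

$$h_0=0,\qquad h_t=(1-g(x_t))\,h_{t-1}+b(x_t).\tag{1}$$

With $g_0=\min_Xg$, its *memory length* is $L=\min\{T,1/g_0\}$, which we assume to be finite.

Thus $|h_t|\le1$ and $L\ge1$. When $0<g<1$, this is a width-one, clock-free instance of Maruyama (2026, Definition 2.1).

Fix a token $a_0$ with $g(a_0)=g_0$, write $b_0=b(a_0)$, and set

$$\kappa=\max_{a_1,a_2\in X}\big|(g(a_1)-g_0)(b(a_2)-b_0)-(g(a_2)-g_0)(b(a_1)-b_0)\big|.\tag{2}$$

The pairs $(g(x),b(x))$ lie in a triangle of area one, so $\kappa\le2$. We have $\kappa>0$ exactly when these pairs are not collinear.

### 2.2 Additive models and the uniform approximation problem

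**Definition 2.2 (Additive model).** An additive model of dimension $n$ computes

$$z_0=0,\qquad z_t=A_tz_{t-1}+\beta_t(x_t),\qquad y_t=G_t(z_t,x_t).\tag{3}$$

The matrices $A_t\in\mathbb R^{n\times n}$ are independent of the input, the writes $\beta_t:X\to\mathbb R^n$ are continuous, and the readouts $G_t$ are arbitrary real-valued functions. The *error* of the model is the supremum of $|y_t-h_t|$ over all input sequences and all finite $t\le T$.

This extends Maruyama (2026, Definition 4.1) by allowing time-varying transitions and unrestricted readouts. Complex states are included by counting real and imaginary parts. At any fixed time $m$,

$$z_m=\sum_{s=1}^m\Gamma_s(x_s),\qquad \Gamma_s=A_m\cdots A_{s+1}\beta_s.\tag{4}$$

We say that $x,x'\in X^m$ *collide* if they have the same final token and the same $z_m$. A model with error $E$ satisfies $|h_m(x)-h_m(x')|\le2E$ for every colliding pair.

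### 2.3 Mamba/S6 parameterization

Zero-order-hold discretization with generator $-1$, step $\Delta(x)$ and value $v(x)\in[-1,1]$ gives (1) with $g=1-e^{-\Delta}$ and $b=gv$. The simplest case is the gated unit of Gu and Dao (2024, Theorem 1),

$$h_t=(1-\sigma(wx_t))h_{t-1}+\sigma(wx_t)x_t,\qquad x_t\in[-1,1],\tag{5}$$

where $\sigma$ is the logistic function and $w>0$. For $T=\infty$ its memory length is $1+e^w$. The tokens $-1,0,1$ give $\kappa\ge\frac12\tanh^2(w/2)$.

## 3 The square-root law

### 3.1 Main theorem

**Theorem 3.1 (Cost of removing selectivity).** *Consider a normalized selective coordinate with memory length $L$.*

*(a) If $X$ is path-connected and $1\le n\le L/24$, every additive model of dimension $n$ has error at least*

$$\frac{\kappa^2}{512}\min\Big\{1,\frac{L}{144\,n^2\log_2L}\Big\}.$$

*(b) For every $n\ge1$, some additive model of dimension at most $n$ has error at most $CL/n^2$, where $C$ is an absolute constant. This model is time-invariant, its transition is diagonal with entries in $(0,1)$, and its readout is a continuous function of the state alone.*

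In particular, if $X$ is path-connected and $1/L\le\varepsilon<\kappa^2/512$, the least dimension $n(\varepsilon)$ that achieves error $\varepsilon$ satisfies

$$c\,\kappa\sqrt{\frac{L}{\varepsilon\log L}}\ \le\ n(\varepsilon)\ \le\ C'\sqrt{\frac L\varepsilon}\tag{6}$$

with absolute constants $c,C'>0$. For the unit (5), with $T=\infty$ and a small fixed accuracy, the dimension lies between constant multiples of $e^{w/2}/\sqrt w$ and $e^{w/2}$ as $w\to\infty$.

### 3.2 A pigeonhole principle for curves

Among sufficiently many subset sums of bounded vectors, two are close. We need two that become exactly equal after a few summands are moved along prescribed curves. The curves may have unrelated scales and no regularity beyond continuity.

**Lemma 3.2 (Collisions of curve sums).** *Let $m\ge5$ and $1\le n\le m$. Let $\gamma_1,\dots,\gamma_m:[0,1]\to\mathbb R^n$ be continuous with $\gamma_s(0)=0$. There is a set $S\subset\{1,\dots,m\}$ with $|S|\le2n$ such that every family of more than $m^{3n}$ subsets of $\{1,\dots,m\}\setminus S$ contains distinct $U,U'$ satisfying*

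$$\sum_{s\in U}\gamma_s(1)+\sum_{s\in S}\gamma_s(u_s)=\sum_{s\in U'}\gamma_s(1)+\sum_{s\in S}\gamma_s(u'_s)\tag{7}$$

*for some $u,u'\in[0,1]^S$.*

We use the mixed-discriminant inequality of Gurvits (2006). It states that if $P_1,\dots,P_M$ are positive semidefinite $M\times M$ matrices of trace one with $\sum_sP_s=I$, then the coefficient of $y_1\cdots y_M$ in $\det(\sum_sy_sP_s)$ is at least $M!/M^M$.

*Proof.* We first find an ellipsoid that contains most of the curves and is generated by arcs lying inside it. We then compare volumes. Fix $\xi>0$, which will tend to zero at the end.

**(i) A self-consistent ellipsoid.** For positive definite $\Sigma$, put

$$\|y\|_\Sigma=(y^\top\Sigma^{-1}y)^{1/2},\qquad r_s(u,\Sigma)=\max_{0\le v\le u}\|\gamma_s(v)\|_\Sigma.$$

Let $\mathcal C_s(\Sigma)$ consist of all points $\gamma_s(u)$ with $r_s(u,\Sigma)=\|\gamma_s(u)\|_\Sigma=1$, together with $0$ when $r_s(1,\Sigma)\le1$. This set is nonempty, since a curve that leaves the unit ball first reaches its boundary. Joint continuity of $r_s$ shows that $\mathcal C_s$ has compact values and a closed graph.

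Let $D=\max_{s,u}\|\gamma_s(u)\|_2$. The correspondence

$$\Sigma\longmapsto\xi^2I+\sum_{s=1}^m\operatorname{conv}\{cc^\top:c\in\mathcal C_s(\Sigma)\}$$

maps the compact convex set $\{\xi^2I\preceq\Sigma\preceq(\xi^2+mD^2)I\}$ to its nonempty convex subsets. Its graph is closed, by Carathéodory's theorem and compactness. Kakutani's theorem gives a fixed point $\Sigma$. Hence there are independent, finitely supported random vectors $c_s\in\mathcal C_s(\Sigma)$ with $\Sigma=\xi^2I+\sum_s\mathbb E[c_sc_s^\top]$.

Set $M=m+n$, and add the auxiliary curves $\gamma_{m+i}(u)=\xi ue_i$ with $c_{m+i}=\xi e_i$ for $1\le i\le n$. Apply $\Sigma^{-1/2}$ to all vectors. In these coordinates, the matrices $Q_s=\mathbb E[c_sc_s^\top]$ and their traces $\nu_s$ satisfy

$$\sum_{s=1}^MQ_s=I_n,\qquad 0\le\nu_s\le1,\qquad\sum_{s=1}^M\nu_s=n.$$

If $\gamma_s$ leaves the closed unit ball, then $\nu_s=1$. So at most $n$ curves leave it. Every nonzero value of $c_s$ is the endpoint of an initial arc of $\gamma_s$ that stays in the ball.

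**(ii) Independent chords from distinct curves.** Apply Gurvits's inequality to

$$P_s=Q_s\oplus\frac{1-\nu_s}{M-n}I_{M-n}.$$

For $|J|=n$, the coefficient of $\prod_{s\in J}y_s$ in $\det(\sum_sy_sQ_s)$ is multilinear in $(Q_s)_{s\in J}$. By independence it equals $\mathbb E[\det(c_J)^2]$, where $c_J$ has columns $c_s$, $s\in J$. Therefore

$$\frac{(M-n)!}{(M-n)^{M-n}}\sum_{|J|=n}\mathbb E[\det(c_J)^2]\prod_{s\notin J}(1-\nu_s)\ \ge\ \frac{M!}{M^M}.$$

Each term of the sequence $k!/k^k$ is at least $1/e$ times the preceding one. Hence $\sum_J\mathbb E[\det(c_J)^2]\ge e^{-n}$. There are at most $M^n$ sets $J$, so we may fix $J$ and values of the vectors with

$$|\det c_J|\ge(eM)^{-n/2}.$$

**(iii) Volume of a sum of arcs.** For $s\in J$, let $\alpha_s:[0,1]\to\mathbb R^n$ parameterize the initial arc from $0$ to $c_s$ inside the unit ball. Put

$$Y=\Big\{\sum_{s\in J}\alpha_s(u_s):u\in[0,1]^J\Big\}.$$

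Extend $\alpha_s$ continuously to $\mathbb R$ by $\alpha_s(u+1)=\alpha_s(u)+c_s$. The map $\Psi(u)=c_J^{-1}\sum_s\alpha_s(u_s)$ differs from the identity by a bounded function. It is therefore surjective: for any $y$, apply Brouwer's theorem to $u\mapsto y+u-\Psi(u)$ on a large ball. It follows that the translates of the compact set $Y$ by the lattice $c_J\mathbb Z^n$ cover $\mathbb R^n$. Consequently $\operatorname{vol}Y\ge|\det c_J|$.

**(iv) Pigeonhole and limit.** Let $S_\xi$ consist of the indices $s\le m$ that belong to $J$ or whose curves leave the unit ball. Then $|S_\xi|\le2n$. For $U\subset\{1,\dots,m\}\setminus S_\xi$, the translate $Y+\sum_{s\in U}\gamma_s(1)$ lies in $[-M,M]^n$. Since $M\le2m$ and $m\ge5$,

$$\frac{(2M)^n}{\operatorname{vol}Y}\le\big(4\sqrt{2e}\,m^{3/2}\big)^n\le m^{3n}.$$

Among more than $m^{3n}$ such translates, two intersect. Return to the original coordinates, discard the auxiliary curves, and set $u_s=u'_s=0$ on $S_\xi\setminus J$. This gives (7), with $S_\xi$ in place of $S$, up to a Euclidean error of at most $\xi\sqrt n$.

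Some set $S$ equals $S_\xi$ along a sequence $\xi\to0$. Given a family for this $S$, pass to a subsequence on which $U,U'$ are constant and $u,u'$ converge. The limit satisfies (7) exactly. □

### 3.3 The lower bound

*Proof of Theorem 3.1(a).* We construct a collision in which one sequence contains an extra block of updates. We then insert common probe tokens that expose this block. Assume $\kappa>0$, let $E$ be the error, and set

$$m=\lfloor L/4\rfloor\ge6n,\qquad\eta=\frac{\kappa}{16n}.$$

By (2), some token has $g\ge g_0+\kappa/4$. Following a path toward it until $g$ first equals $g_0+\eta$ gives a continuous $\chi:[0,1]\to X$ with

$$\chi(0)=a_0,\qquad g(\chi(u))\le g_0+\eta,\qquad g(\chi(1))=g_0+\eta.$$

**(i) A structured collision.** Arrange $B$ blocks of $\ell$ consecutive positions between the *probe positions* $1,\ell+2,\dots,B(\ell+1)+1$, where $B(\ell+1)\le m-2$. We claim that, for a suitable layout with

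$$\ell\ge\frac{L}{144\,n\log_2L},\tag{8}$$

there are colliding $x,x'\in X^m$ and a block $I$ such that:

1. both sequences equal $a_0$ outside the blocks;
2. on $I$, we have $x_s=\chi(1)$ and $x'_s=a_0$;
3. after $I$, all tokens of $x$ lie on $\chi$, and at most $2n$ differ from $a_0$.

For any layout, define $\gamma_s(u)=\Gamma_s(\chi(u))-\Gamma_s(a_0)$ inside the blocks and $\gamma_s=0$ elsewhere. Let $B_*=\lceil6n\log_2m\rceil$.

If $m-2\ge2B_*$, take $B=B_*$ and $\ell=\lfloor(m-2)/B_*\rfloor-1$. Let $S$ be given by Lemma 3.2. More than $3n\log_2m$ blocks avoid $S$, so their unions form a family of more than $m^{3n}$ sets. Obtain (7) and cancel the common blocks, making $U$ and $U'$ disjoint. Let $I$ be the last block in $U\cup U'$, and assume by symmetry that $I\subset U$. Define $x$ to be $\chi(1)$ on $U$, $\chi(u_s)$ at block positions in $S$, and $a_0$ elsewhere. Define $x'$ from $U'$ and $u'$ in the same way. This pair has the required properties.

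If $m-2<2B_*$, take $B=n+1$ and $\ell=1$. The map

$$v\longmapsto\sum_{i=1}^{n+1}\big[\gamma_{2i}(\max\{v_i,0\})-\gamma_{2i}(\max\{-v_i,0\})\big]$$

is continuous and odd on the boundary of $[-1,1]^{n+1}$. By the Borsuk–Ulam theorem it has a zero, and we may assume that some $v_i=1$. The positive and negative parts of $v$, composed with $\chi$, give the required pair with $I=\{2i\}$.

In both cases $\ell\ge(m-2)/(3B_*)$. Since $m-2\ge L/8$ and $B_*\le6n\log_2L$, inequality (8) follows.

**(ii) Probing the retained memory.** For a probe position $p$, put $W_p=\prod_{s=p+1}^m(1-g(x_s))$, and define $W'_p$ from $x'$. Let $a_1,a_2$ attain (2), and write $g_i=g(a_i)$. For one choice of sign,

$$(c_0,c_1,c_2)=\pm\kappa^{-1}(g_1-g_2,\ g_2-g_0,\ g_0-g_1)$$

satisfies

$$\sum_ic_i=\sum_ic_ig_i=0,\qquad\sum_ic_ib(a_i)=1,\qquad\sum_i|c_i|\le2/\kappa.$$

Replace the token at $p$ by $a_i$ in both sequences, obtaining $x^{(i)}$ and $x'^{(i)}$. By (4), they still collide. Moreover,

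$$h_m(x^{(i)})=W_p\big((1-g_i)h_{p-1}(x)+b(a_i)\big)+r,$$

where $r$ is independent of $i$. Hence $\sum_ic_ih_m(x^{(i)})=W_p$, and likewise for $x'$. Therefore

$$|W_p-W'_p|\le4E/\kappa.\tag{9}$$

**(iii) Comparing the two ends of the block.** Let $p<q$ be the probes adjacent to $I$. Then $W_p=\mu W_q$ and $W'_p=\mu'W'_q$, where

$$\mu=(1-g_0)(1-g_0-\eta)^\ell,\qquad\mu'=(1-g_0)^{\ell+1}.$$

By (9),

$$(\mu'-\mu)W_q=(W'_p-W_p)+\mu'(W_q-W'_q)\le8E/\kappa.$$

Property 3 gives $\mu'W_q\ge1-mg_0-2n\eta\ge\frac12$, while $\mu/\mu'\le e^{-\eta\ell}$. Thus

$$E\ge\frac\kappa{16}\big(1-e^{-\eta\ell}\big)\ge\frac{\kappa^2}{512}\min\{1,\ell/n\}.$$

Substituting (8) completes the proof. □

### 3.4 The upper bound

The construction uses two kinds of eigenvalues. Rapidly decaying coordinates determine sparse recent updates, and slowly decaying coordinates determine cumulative small updates. Appendix A proves the precise statement.

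**Lemma 3.3 (Fast and slow moments).** *Let $(\alpha_i)_{i\ge0}$ and $(\alpha'_i)_{i\ge0}$ take values in $[0,\tau]$, where $\tau\le1$. Let $r,k\ge1$ be integers.*

*(a) Let $0<\theta\le1/10$, and suppose $\sum_i\theta^{li}(\alpha_i-\alpha'_i)=0$ for $1\le l\le2r+1$. If at most $r$ of $\alpha_0,\dots,\alpha_{k-1}$ are nonzero, then $\sum_{i<k}|\alpha_i-\alpha'_i|\le18\theta$.*

*(b) If $\sum_ie^{-li/(2L)}(\alpha_i-\alpha'_i)=0$ for $1\le l\le r$, then*

$$\Big|\sum_{i<k}(\alpha_i-\alpha'_i)\Big|\le\frac{\pi L\tau}{r}\,e^{k/(2L)}.$$

*Proof of Theorem 3.1(b).* We define the state, show that equal states force nearly equal targets, and then construct a readout. For $n<16$, the zero predictor has error at most $1\le256L/n^2$. Otherwise let $R=4^J$ be the largest power of four with $16R\le n$, so that $R>n/64$.

**(i) Histories and moments.** Index the past by lag. A history is a sequence $\omega=(\mathsf g_k,\mathsf b_k)_{k\ge0}$ with $|\mathsf b_k|\le\mathsf g_k\le1$. Put

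$$d_k=\sum_{i<k}\mathsf g_i,\qquad W_k=\prod_{i<k}(1-\mathsf g_i)\le e^{-d_k},\qquad H(\omega)=\sum_k\mathsf b_kW_k.$$

Let $\mathcal K$ be the set of histories with $d_k\ge k/L-1$ for every $k$. It is convex and compact in the product topology. The series for $H$ converges uniformly on $\mathcal K$, so $H$ is continuous there.

Given $x_{1:t}$, list the pairs $(g(x_s),b(x_s))$ in reverse order and continue forever with $(1/L,0)$. The resulting history satisfies $H(\omega)=h_t$. It belongs to $\mathcal K$, because either $t\le L$ or every $\mathsf g_k\ge1/L$.

For $0\le j\le J$, set $\tau_j=4^j/R$ and $r_j=R/2^j$, and let $\tau_{-1}=0$. The functions

$$\psi_j(a)=\min\{a,\tau_j\}-\min\{a,\tau_{j-1}\}$$

satisfy $0\le\psi_j\le\tau_j$ and $\sum_j\psi_j(a)=a$ on $[0,1]$. Write $a_k^\pm=(\mathsf g_k\pm\mathsf b_k)/2\in[0,\mathsf g_k]$. Choose $0<\theta\le1/10$ with $18\theta(J+1)\le L/R^2$. Let $Z(\omega)$ list, for both signs and every $j$, the moments

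$$\sum_{k\ge0}\rho^k\psi_j(a_k^\pm),\qquad\rho\in\{\theta^l:1\le l\le2r_j+1\}\cup\{e^{-l/(2L)}:1\le l\le r_j\}.\tag{10}$$

The map $Z$ is continuous and has at most $2\sum_j(3r_j+1)\le16R$ coordinates. Up to an additive constant, each is computed by

$$z_t=\rho z_{t-1}+\psi_j\Big(\frac{g(x_t)\pm b(x_t)}2\Big)-\psi_j\Big(\frac1{2L}\Big).$$

**(ii) Equal moments give close partial sums.** Suppose $Z(\omega)=Z(\omega')$ with $\omega,\omega'\in\mathcal K$. Fix $k$ and put $d=\min\{d_k,d'_k\}$. Then $k\le L(1+d)$.

Consider a level $j\ge1$ with $2^j\ge4d$. In the history attaining $d$, at most $d/\tau_{j-1}\le r_j$ of the values $\psi_j(a_i^\pm)$ with $i<k$ are nonzero, for each sign. By Lemma 3.3(a), this level contributes at most $18\theta$ to the difference of partial sums.

By Lemma 3.3(b), every other level contributes at most $\pi L8^jR^{-2}e^{(1+d)/2}$. The sum of $8^j$ over these levels is at most $\frac87\max\{1,64d^3\}$. Since $(1+d^3)e^{-d/4}$ is bounded, there is an absolute constant $C_1$ such that, with $\epsilon=C_1L/R^2$,

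$$\Big|\sum_{i<k}(\mathsf g_i-\mathsf g'_i)\Big|,\ \Big|\sum_{i<k}(\mathsf b_i-\mathsf b'_i)\Big|\ \le\ \epsilon\exp\big(\tfrac34\min\{d_k,d'_k\}\big).\tag{11}$$

**(iii) Close partial sums give close targets.** Differentiate $H$ along the segment from $\omega'$ to $\omega$. In this step, $\mathsf g_k,d_k,W_k$ refer to an intermediate history. Its $d_k$ is at least the minimum in (11).

Let $H_k\in[-1,1]$ be the value of $H$ after deleting the first $k$ entries, so that $|H_k-H_{k+1}|\le2\mathsf g_k$. Uniform geometric convergence permits termwise differentiation, which gives

$$\dot H=\sum_kW_k\dot{\mathsf b}_k-\sum_kW_kH_{k+1}\dot{\mathsf g}_k.$$

The two kernels satisfy

$$W_k-W_{k+1}=\mathsf g_kW_k,\qquad|W_kH_{k+1}-W_{k+1}H_{k+2}|\le\mathsf g_kW_k+2\mathsf g_{k+1}W_{k+1}.$$

Sum by parts; the boundary terms vanish because $kW_k\to0$. Using (11) and $W_k\le e^{1-d_{k+1}}$, we obtain

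$$|\dot H|\le4\epsilon\sum_k\mathsf g_kW_ke^{3d_{k+1}/4}\le4e\epsilon\int_0^\infty e^{-y/4}\,dy=16e\epsilon.$$

Thus $Z(\omega)=Z(\omega')$ implies $|H(\omega)-H(\omega')|<44\epsilon$.

**(iv) The readout.** By compactness, there is $\zeta>0$ such that $|H(\omega)-H(\omega')|\ge44\epsilon$ implies $\|Z(\omega)-Z(\omega')\|_2\ge\zeta$. The Lipschitz function

$$G(z)=\min_{\omega'\in\mathcal K}\big\{H(\omega')+2\|z-Z(\omega')\|_2/\zeta\big\}$$

satisfies $H(\omega)-44\epsilon\le G(Z(\omega))\le H(\omega)$. Since $R>n/64$, its error is $O(L/n^2)$. □

## 4 The fixed-transition obstruction survives nonlinear readouts

Maruyama's obstruction shows that a linear readout cannot improve on the zero predictor for a particular target. The next theorem gives nearly the same conclusion for every readout, as long as the state is too small. Consider the latch

$$h_t=(1-g_0-|x_t|)h_{t-1}+x_t,\qquad x_t\in[-\tfrac12,\tfrac12].\tag{12}$$

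For $0<g_0<1/2$, all of its gates lie strictly between zero and one.

**Theorem 4.1 (A nearly maximal separation).** *For every $0<\delta<1$ there is $c_\delta>0$ with the following property. Let $2\le T<\infty$ and $0\le g_0\le\delta/(4T)$. An additive model of dimension $n\ge1$ has error at least $1-\delta$ on (12) if either*

*(a) $n\le c_\delta\sqrt{T/\log T}$, or*

*(b) its writes are affine and $n\le c_\delta T/\log T$.*

*Proof.* Replacing $g_0$ by zero changes $h_T$ by at most $g_0T\le\delta/4$. It therefore suffices, for $g_0=0$, to find a collision with $h_T(x)\ge1-3\delta/4$ and $h_T(x')\le-1+3\delta/4$. We use two facts. A run of $\ell$ tokens equal to $\pm\eta$ brings the state within $2(1-\eta)^\ell$ of $\pm1$. A single token $x_s$ moves the state by at most $2|x_s|$.

**(a)** Set $\eta=\delta/(16n)$ and $\ell=\lceil\eta^{-1}\ln(4/\delta)\rceil$. For small $c_\delta$, we can place $\lceil6n\log_2T\rceil$ disjoint blocks of length $\ell$ before time $T$. Apply Lemma 3.2 with $m=T$, taking

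$$\gamma_s(u)=\Gamma_s((2u-1)\eta)-\Gamma_s(-\eta)$$

inside the blocks and zero elsewhere. As in Section 3.3, we obtain (7) for disjoint unions $U,U'$ of blocks avoiding $S$, with the last of these blocks in $U$.

Set $(x_s,x'_s)=(\eta,-\eta)$ on $U$ and $(-\eta,\eta)$ on $U'$. At block positions in $S$, use $((2u_s-1)\eta,(2u'_s-1)\eta)$, and put zeros elsewhere. These sequences collide. After the last block of $U$, their target states are within $\delta/2$ of $1$ and $-1$. The remaining tokens move each state by at most $4n\eta=\delta/4$.

**(b)** Write $\Gamma_s(x)=\Gamma_s(0)+xv_s$. Among $v_1,\dots,v_{T-1}$, choose a basis $(v_s)_{s\in S}$ of their span with maximal volume. By Cramer's rule, each of these vectors has coordinates in $[-1,1]$ in this basis. Hence every subset sum has coordinates in $[-T,T]$. Divide this cube into at most $\lceil8nT/\delta\rceil^n$ boxes of side at most $\delta/(4n)$.

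Use blocks of length $\ell=\lceil\log_2(4/\delta)\rceil$ before time $T$. At least $\lfloor(T-1)/\ell\rfloor-n$ of them avoid $S$. For small $c_\delta$, their unions outnumber the boxes. After cancellation, there are disjoint unions $U,U'$, with the last block in $U$, such that

$$\sum_{s\in U}v_s-\sum_{s\in U'}v_s=\sum_{s\in S}\theta_sv_s,\qquad|\theta_s|\le\frac{\delta}{4n}.$$

Let $x$ equal $1/2$ on $U$, $-1/2$ on $U'$, $-\theta_s/2$ on $S$, and zero elsewhere. Then $x$ and $-x$ collide. The last block brings their target states within $\delta/2$ of $\pm1$, and later tokens move them by at most $\delta/4$. □

Theorem 3.1(b) approximates the same latch to any fixed accuracy with $O(\sqrt T)$ states. For this target, nonlinear tokenwise writes therefore give a nearly quadratic saving over affine writes, and the exponent cannot be improved further.

## 5 Attention, wider scans, and scope

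**Corollary 5.1 (One attention layer).** *Consider one causal softmax attention layer whose heads have value dimensions $d_1,\dots,d_K$. Allow arbitrary position-dependent scores that are continuous in the query and key tokens, arbitrary position-dependent continuous tokenwise values, and any readout of the head outputs, current token and time. Theorems 3.1(a) and 4.1(a) hold for this layer with $n=\sum_i(d_i+1)$.*

*Proof.* Both proofs use a single output time and a fixed final token. They require only that the output then be a function of a continuous sum of the form (4). With the query fixed, the numerators and denominators of all heads form such a sum in dimension $\sum_i(d_i+1)$. □

**Wider scans.** Applying Theorem 3.1(b) coordinatewise approximates $N$ normalized coordinates of memory length at most $L$, with error $\varepsilon\le1$ in each, using $O(N\sqrt{L/\varepsilon})$ states. We do not prove that the factor $N$ is necessary.

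**Role of the hypotheses.** Some nondegeneracy is needed. If $g_0=0$ and $\kappa=0$, then $b=vg$ for a constant $v$, so $h_t=v(1-\prod_{s\le t}(1-g(x_s)))$. A single sum of truncated logarithms approximates this arbitrarily well.

The topological hypotheses also matter. On a finite horizon, a finite alphabet can be stored in the digits of one real state, and discontinuous writes can do the same with quantized tokens. The lower bound concerns one layer: when $g<1$, two successive prefix sums with intervening nonlinearities evaluate (1) (Heinsen, 2023).

The upper bound counts state coordinates only. It gives no useful bound on numerical precision or on the size of the readout.

## 6 Relation to existing separation theorems

The closest results are those of Maruyama (2026) and Orvieto et al. (2024). Our probe identity (9) adapts Maruyama's mixed-difference argument, applying it across a collision so that no assumption on the readout is needed. For normalized selective targets, Theorem 3.1(b) replaces the linear dimension of the lossless encoding of Orvieto et al. by its square root. Their writes are affine, and Theorem 4.1(b) shows that nearly linear dimension is then unavoidable.

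Other comparisons of selective and fixed transitions describe closures of function classes (Cirone et al., 2024), polynomial degree (Cohen-Karlik et al., 2025), or approximation of temporal kernels (Huang et al., 2025). They do not bound the state dimension under an unrestricted readout. Communication arguments allow such readouts but assume finite precision (Bhattamishra et al., 2024; Sanford et al., 2024). Wagstaff et al. (2022) use the Borsuk–Ulam theorem to obtain a linear, precision-free bound for sum pooling on a specially constructed symmetric function. Here the features may vary with position, the target is a standard scalar gate, and the true dimension is sublinear.

Several ingredients have earlier sources. Lemma 3.2 follows the pigeonhole pattern of Siegel's lemma, and its ellipsoid is related to the position of Lewis (1978). Step (iii) is a quantitative form, for arcs, of the nonempty-interior theorem for sums of continua of Banakh et al. (2019). Volume packing and exposing a last differing block have precedents in sparse-recovery lower bounds (Do Ba et al., 2010). The squared polynomial in Appendix A is the standard certificate for nonnegative sparse recovery (Fuchs, 2005). Slow moments summarize the past by polynomial projection, as in Gu et al. (2020).

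## 7 Conclusion

We determined the polynomial cost of replacing a nondegenerate normalized selective coordinate by one fixed-transition layer. For path-connected tokens, continuous writes and accuracies in the range of (6), the required dimension is $\sqrt{L/\varepsilon}$ up to a factor of order $\sqrt{\log L}$. Real diagonal time-invariant dynamics attain this exponent, and clocks, dense transitions and arbitrary readouts cannot improve it. Closing the logarithmic gap and finding the optimal dependence on the number of selective coordinates remain open.

## A Fast and slow moment estimates

### A.1 Proof of Lemma 3.3(a)

Put $t_i=\theta^i$ and $S=\{i<k:\alpha_i>0\}$, and define

$$P(t)=t\prod_{s\in S}(1-t/t_s)^2.$$

The hypothesis gives $\sum_iQ(t_i)(\alpha_i-\alpha'_i)=0$ for every polynomial $Q$ of degree at most $2r+1$ with $Q(0)=0$.

The factor $(1-t_i/t_s)^2$ is at least one when $i<s$, and equals $(1-\theta^{i-s})^2\le1$ when $i>s$. Any product of these factors over distinct $s\ne i$ is therefore at least $(1-\sum_{j\ge1}\theta^j)^2\ge1/2$. Also $0\le P(t_i)\le t_i$ for $i\ge k$. Hence

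$$\sum_iP(t_i)\alpha'_i=\sum_iP(t_i)\alpha_i\le\sum_{i\ge k}\theta^i\le2\theta^k.\tag{13}$$

For $i<k$ outside $S$, we have $\alpha_i=0$ and $P(t_i)\ge t_i/2$. Thus $|\alpha_i-\alpha'_i|\le4\theta^{k-i}$.

For $s\in S$, let $P_s$ be $P$ with the factor indexed by $s$ removed. Then $P_s(t_s)\ge t_s/2$, and $0\le P_s(t_i)\le2P(t_i)$ for $i\ne s$. Testing against $P_s$ and using (13) gives

$$\tfrac12t_s|\alpha_s-\alpha'_s|\le2\sum_iP(t_i)(\alpha_i+\alpha'_i)\le8\theta^k.$$

So $|\alpha_i-\alpha'_i|\le16\theta^{k-i}$ for every $i<k$. The sum is at most $16\theta/(1-\theta)\le18\theta$. □

### A.2 Proof of Lemma 3.3(b)

We use the Bohr–Favard inequality (Bohr, 1935; DeVore and Lorentz, 1993, Chapter 7). It states that if a bounded measurable $2\pi$-periodic function $v$ has zero Fourier coefficients at all frequencies $|j|<r$, then its mean-zero antiderivative is bounded by $\pi\|v\|_\infty/(2r)$.

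Put $\rho=e^{-1/(2L)}$, and define $f(y)=\alpha_i-\alpha'_i$ for $\rho^{i+1}<y\le\rho^i$. Then $|f|\le\tau$, and for $1\le l\le r$,

$$\int_0^1f(y)y^{l-1}\,dy=\frac{1-\rho^l}{l}\sum_i\rho^{li}(\alpha_i-\alpha'_i)=0.$$

Thus $f$ is orthogonal to all polynomials of degree below $r$. Since $\cos j\varphi$ is a polynomial of degree $j$ in $\cos\varphi$, the even function

$$v(\varphi)=\tfrac12f\Big(\frac{1+\cos\varphi}2\Big)|\sin\varphi|$$

has no frequencies $|j|<r$. It is bounded by $\tau/2$. The Bohr–Favard inequality and a change of variables give $|\int_If|\le\pi\tau/(2r)$ for every interval $I\subset[0,1]$.

Finally, the second mean value theorem, applied to the positive decreasing function $1/y$, gives $y_*\in[\rho^k,1]$ with

$$\sum_{i<k}(\alpha_i-\alpha'_i)=2L\int_{\rho^k}^1\frac{f(y)}y\,dy=2L\rho^{-k}\int_{\rho^k}^{y_*}f(y)\,dy.$$

Its absolute value is at most $\pi L\tau e^{k/(2L)}/r$. □
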